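\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\FB}{{\cal F}^{\rm Bethe}}
\newcommand{\nn}[1]{\|#1\|_N}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{{\rm e}}
\newcommand{\Sc}{{\bar S}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Spurious Minima of the Bethe Free Energy\\ in Low-Noise Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In experiments, direct minimization of the Bethe free energy recovers sparse signals wherever approximate message passing (AMP) does. We ask whether this is because the landscape has no traps. We consider a Gauss--Bernoulli signal of density $\rho$, an \textit{iid} Gaussian matrix with measurement rate $\alpha$, and Gaussian noise whose variance is sufficiently small but independent of the dimension. The free energy uses the true prior and noise variance. For every $\rho<\alpha<1$ we prove that, with high probability, it has exponentially many strict local minima near any error level fixed in advance, each of them an attracting fixed point of undamped AMP. For every $\alpha>1$ we prove that it has exactly one stationary point. At low noise, the landscape thus becomes trivial at $\alpha=1$, however sparse the signal is.
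\end{abstract}

\section{Introduction}

Approximate message passing (AMP) \cite{DMM,KMSSZ} reconstructs sparse signals from few measurements, and its error is predicted by a scalar state evolution \cite{BM}. Krzakala, Manoel, Tramel and Zdeborov\'a \cite{KMTZ} recast it as the minimization of an explicit Bethe free energy (see also \cite{RSRFC}). They observed that a general-purpose local optimizer, applied to this function, succeeds down to the AMP phase transition. A tempting explanation is that above this transition there is no wrong minimum to fall into. The purpose of this paper is to decide whether that is so.

We observe $y=Fx+\xi$, where $F$ is $M\times N$ with \textit{iid} ${\cal N}(0,1/M)$ entries, $M/N\to\alpha$, and $\xi\sim{\cal N}(0,\Delta I)$. The $x_i$ are \textit{iid} with law
\[
P_0=\rho\,{\cal N}(0,1)+(1-\rho)\delta_0,\qquad 0<\rho<1,
\]
and $F,x,\xi$ are independent. For $R_i\in\mathbb R$ and $u_i>0$ (written $\Sigma_i^2$ in \cite{KMTZ}), let $Q_i({\rm d}x)\propto P_0({\rm d}x)\,\ee^{-(x-R_i)^2/2u_i}$. Denote its mean by $a_i=f_a(R_i,u_i)$ and its variance by $c_i=f_c(R_i,u_i)$. Let $V=F^2c$, where $F^2$ is the entrywise square. The free energy of \cite{KMTZ} is
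\begin{equation}
\FB(R,u)=\frac{\|y-Fa\|^2}{2\Delta}+\frac12\sum_\mu\log 2\pi(\Delta+V_\mu)+\sum_i D_{\rm KL}(Q_i\|P_0).
\label{bethe}
\end{equation}

\subsection{Outline and Main Results}

Our two theorems hold for sufficiently small fixed $\Delta$, with probability tending to one as $N\to\infty$. In Sec.~\ref{sec:bethe} we show that stable fixed points of AMP are strict local minima of \eqref{bethe}. In Sec.~\ref{sec:support} we attach such a fixed point to any sufficiently generic vector that explains $y$ with slightly fewer than $M$ nonzero entries.

Sec.~\ref{sec:under} treats $\rho<\alpha<1$. Fix any $E>0$ before choosing $\Delta$. Theorem~\ref{thm:many} gives exponentially many stable fixed points whose mean squared error is close to $E$. Each of them reports an average variance of only $O(\Delta\log^2(1/\Delta))$. For large $E$ their number is at least $\ee^{N(H(\alpha)-\epsilon)}$, where $H$ is the binary entropy in nats. This is nearly the number of all supports of size $M$. The result includes the measurement rates below $1$ at which AMP succeeds from its usual initialization.

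Sec.~\ref{sec:over} shows that the condition $\alpha<1$ is sharp. By Theorem~\ref{thm:one}, for every $\alpha>1$ there is exactly one stationary point.

The closest rigorous work is that of Celentano, Fan, Lin and Mei \cite{CFLM}. For compactly supported priors and under a nondegeneracy condition, they show that the free energy, there called TAP, has a local minimizer that approximates the posterior marginals, and that it is strongly convex nearby. For $\mathbb Z_2$ synchronization at high signal-to-noise ratio, \cite{FMM} locates all stationary points of low free energy. Descent methods for \eqref{bethe} are developed in \cite{Vila,RFSK}. Glassy states extending beyond the hard phase were predicted for low-rank estimation by a replica computation \cite{AFUZ}. It is also classical that basic solutions of $y=Fa$ are local minima of concave sparsity costs (see \cite{WR}). To our knowledge, neither the existence of spurious minima of \eqref{bethe} in this model nor the threshold for their disappearance had been established.

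\section{Bethe minima and AMP}
\label{sec:bethe}

\subsection{Stationary Points and Stability}

Products and quotients of vectors are taken entrywise. Put $U_i(c)=[\sum_\mu F_{\mu i}^2/(\Delta+V_\mu)]^{-1}$. In terms of $g=(y-\omega)/(\Delta+V)$, the AMP recursion of \cite{KMTZ} is the map $(a,c,g)\mapsto(a^+,c^+,g^+)$ given by
\begin{equation}
g^+=\frac{y-Fa+Vg}{\Delta+V},\quad u=U(c),\quad R=a+uF^Tg^+,\quad a^+=f_a(R,u),\quad c^+=f_c(R,u).
\label{amp}
\end{equation}
Its fixed points correspond to the stationary points of \eqref{bethe} \cite{KMTZ}. Writing $\psi=R-a$, these are the solutions of
\begin{equation}
u=U(c),\qquad \psi/u=F^T(y-Fa)/\Delta .
\label{stat}
\end{equation}
We call a fixed point \emph{stable} if the Jacobian of \eqref{amp} has spectral radius less than $1$. It then attracts a neighborhood.

At a fixed point, $\partial g^+/\partial V=(g-g^+)/(\Delta+V)=0$. For an eigenvector with eigenvalue $\zeta$, $|\zeta|\ge1$, we can therefore eliminate $\delta g$:
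\begin{equation}
\delta g^+=\zeta\,\delta g=-\frac{F\delta a}{\Delta+V-V/\zeta}.
\label{dg}
\end{equation}
The next statement is the analog for AMP of a property of loopy belief propagation \cite{Heskes,WF}.

\begin{proposition}\label{prop:min}
A stable fixed point is a strict local minimum of $\FB$.
\end{proposition}
\begin{IEEEproof}
Let $A=1/u$ and $B=R/u$. Let $\Gamma\succ0$ be block diagonal, its $i$th block being the covariance matrix of $(x-a_i,(x-a_i)^2)$ under $Q_i$. A variation of the parameters changes $(a,c)$ by $\Gamma(\delta B-a\,\delta A,-\delta A/2)$. Thus $(a,c)$ are local coordinates, and in them the divergence term has gradient $(B-Aa,-A/2)$. For real $\zeta\ge1$ and $v=(\delta a,\delta c)$, set
\[
{\cal H}_\zeta(v)=\zeta\,v^T\Gamma^{-1}v-\sum_i\frac{\delta a_i^2}{u_i}+\sum_\mu\frac{(F\delta a)_\mu^2}{\Delta+V_\mu-V_\mu/\zeta}-\sum_\mu\frac{(F^2\delta c)_\mu^2}{2(\Delta+V_\mu)^2}.
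\]
Then ${\cal H}_1$ is the Hessian of $\FB$. Linearizing \eqref{amp} gives
\[
\delta B-a\,\delta A=A\,\delta a+F^T\delta g^+,\qquad -\delta A=(F^2)^T\frac{F^2\delta c}{(\Delta+V)^2}.
\]
By \eqref{dg}, a vector in the kernel of ${\cal H}_\zeta$ yields an eigenvector with eigenvalue $\zeta$. Hence ${\cal H}_\zeta$ is nonsingular for all $\zeta\ge1$. It is positive definite for large $\zeta$, and so also at $\zeta=1$.
\end{IEEEproof}

\subsection{Conventions and Elementary Estimates}

We always take $\Delta$ small and then $N$ large, and we put $L=\log(1/\Delta)$. Constants $C$ may change from line to line, but depend on neither $\Delta$ nor $N$. We write $A\preceq B$ for $A\le L^CB$ between numbers. A quantity is \emph{negligible}, and denoted by $\nu$, if it is at most $\Delta^\gamma$ for some constant $\gamma>0$. The symbol $o(1)$ refers to $N\to\infty$ at fixed $\Delta$. An event is \emph{exponentially likely} if it fails with probability at most $\ee^{-rN}$, where $r>0$ may depend on $\Delta$. Finally, $\nn v=\|v\|/\sqrt N$, and the density of a set $T$ is $|T|/N$.

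We use the following standard facts \cite{BS,Ver,Meckes}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $\tau$ with probability at most $2\ee^{-\tau^2/2}$. On spheres and on products of groups $SO(n)$, with dimensions of order $N$, the bound is $2\ee^{-N\tau^2/C}$. The singular values of $m\le M$ fixed columns of $F$ lie within $\sqrt{m/M}+\tau$ of $1$, except with probability $2\ee^{-M\tau^2/2}$. Moreover, with high probability,
\[
\|F\|\le C,\quad \max_{\mu,i}F_{\mu i}^2\le\frac{C\log N}N,\quad \max_\mu\sum_iF_{\mu i}^4\le\frac CN,\quad \Big\|F^2-\frac{{\bf 1}{\bf 1}^T}M\Big\|\le\frac C{\sqrt N},
\]
and all columns have norm $1+o(1)$. The last displayed bound is the norm bound for centered \textit{iid} entries with a finite fourth moment. Our deterministic arguments assume these properties of $F$.

Put $\bar u=\Delta+M^{-1}\sum_jc_j$. Uniformly in $i$ and in $c\in[0,C]^N$, we have
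\begin{equation}
U_i(c)=\bar u+o(1),\qquad \nabla U_i(c)\cdot\delta c=M^{-1}\sum_j\delta c_j+o(1)\nn{\delta c}.
\label{U}
\end{equation}
Indeed, $\|\Delta+V-\bar u\|\le C$ and the columns of $F^2$ have Euclidean norm $o(1)$, which gives the first claim. For the second, $\nabla U_i=(F^2)^Tv$ with $v_\mu=U_i^2F_{\mu i}^2/(\Delta+V_\mu)^2$. In the same way, $\sum_\mu v_\mu=1+o(1)$ and $\|v\|=o(1)$.

For the scalar functions, set
\[
w=\frac u{1+u},\quad r=\frac R{\sqrt{u(1+u)}},\quad k=\frac{1-\rho}{\rho\sqrt w},\quad p=\frac1{1+k\ee^{-r^2/2}} .
\]
Then $Q=(1-p)\delta_0+p\,{\cal N}(\sqrt w\,r,w)$, and
\begin{equation}
f_a=p\sqrt w\,r,\qquad f_c=u\,\partial_Rf_a=w\,[p+p(1-p)r^2],\qquad \psi=(1+u-p)\sqrt w\,r .
\label{scalar}
\end{equation}
Since $1-p\le\min(1,k\ee^{-r^2/2})$, we have $f_c\le Cw\log(2/w)\le C$. So \eqref{U} always applies.

Let $u\le C$ and $\lambda^2=\log(2+1/u)$. If $|r|\ge C\lambda$, then $(1-p)(1+r^2)\le\min(u,1/2)$. Separating this case from the opposite one gives
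\begin{equation}
|\psi|\le Cu|f_a|+C\lambda\sqrt u\,{\bf 1}_{|f_a|\le C\lambda\sqrt u},\qquad f_c/u\le1+u+C\lambda^2\,{\bf 1}_{|f_a|\le C\lambda\sqrt u}.
\label{E1}
\end{equation}

Now let $\Delta/2\le u\preceq\Delta$ and $s\in\{0,1\}$, and put $\chi=u+|p-s|+p(1-p)(1+r^4)$. We have $\partial_rp=rp(1-p)$ and, at fixed $R$, $|u\,\partial_up|\le Cp(1-p)(1+r^2)$. Hence
\begin{equation}
|\partial_Rf_a-s|+|\partial_uf_c-s|+\frac{|\partial_Rf_c|}{\sqrt u}\le C\chi,\qquad |\partial_uf_a|\le\frac{C\chi}{\sqrt u}+|R|.
\label{E2}
\end{equation}
The bounds $1-p\le k\ee^{-r^2/2}$ and $p\le\ee^{r^2/2}/k$ show that $\chi\preceq1$ always, and that
\begin{equation}
\chi\le\Delta^{1/3}\quad\text{if }(s=0,\ r^2\le2L/7)\text{ or }(s=1,\ |R|\ge\Delta^{1/4}).
\label{E3}
\end{equation}

\section{The fixed point attached to a support}
\label{sec:support}

\subsection{Linear Response}

Suppose that $y=Fx'+\xi'$, where $x'$ vanishes outside a set $S$ of size $m<M$. Let $s$ be the indicator vector of $S$, and $\Sc$ its complement. Set
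\[
b=m/M,\qquad \kappa=1-b,\qquad u_*=\Delta/\kappa,\qquad G=F_S^TF_S .
\]
We regard $f_a$ as the linear map $R\mapsto sR$ plus a remainder $e$, and we solve the linear part exactly. For $|\zeta|\ge1$, put
\[
t=\frac\zeta{\zeta-b},\qquad Y=(\zeta-1+tG)^{-1},\qquad \Xi=t(I-tF_SYF_S^T).
\]
When $Y$ exists, block elimination shows that, given $\zeta a=sR+e$,
\begin{equation}
R=a-tF^TFa\iff R=W(\zeta)e,\qquad
W(\zeta)=\begin{pmatrix}\zeta Y-I&-tYF_S^TF_\Sc\\-tF_\Sc^TF_SY&(I-F_\Sc^T\Xi F_\Sc)/\zeta\end{pmatrix}.
\label{W}
\end{equation}
At $\zeta=1$ we have $t=1/\kappa$ and $\Xi=P/\kappa$, where $P$ projects onto the orthogonal complement of the range of $F_S$. Write $W=W(1)$. Given $a=sR+e$, we get
\begin{equation}
R=a+\frac{F^T(y-Fa)}\kappa\iff R=x'+n+We,\qquad n=\begin{pmatrix}G^{-1}F_S^T\xi'\\F_\Sc^TP\xi'/\kappa\end{pmatrix}.
\label{Wn}
\end{equation}

For $T\subset\{1,\dots,N\}$, let $\phi_T=\sqrt{d\log(\ee/d)}$ with $d=\max(|T|/N,\Delta)$. We shall use the elementary implication
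\begin{equation}
L|T|/N\le C(\phi_T^2+\Delta^{1/5})\quad\Longrightarrow\quad |T|/N\text{ is negligible}.
\label{tail}
\end{equation}
We call $(S,x')$ \emph{admissible} if $\kappa\ge L^{-2}$ and the following conditions hold.
\begin{enumerate}
\item[(A1)] For all $|\zeta|\ge1$ and all $T$, $Y$ exists and $\|W(\zeta)_{TT}\|\le C\kappa^{-C}\phi_T$.
\item[(A2)] $\nn{\xi'}\le C\sqrt\Delta$, and $\nn{n_T}\le C\sqrt{u_*}\,\phi_T$ for all $T$.
\item[(A3)] $\nn{x'}\le C$, and at most $C\Delta^{1/4}N$ indices $i\in S$ have $|x'_i|\le2\Delta^{1/4}$.
\item[(A4)] $|\sum_{i\in S}F_{\mu i}^2-b|\le\Delta$ for all $\mu$.
\end{enumerate}
Condition (A1) implies $\|W(\zeta)\|\preceq1$. It also says that a small set of coordinates hardly reacts on itself. We shall see that this comes from the Onsager term of AMP.

\subsection{Existence, Stability and Local Uniqueness}

Given $R$, an index $i\in S$ is \emph{exceptional} if $|x'_i|\le2\Delta^{1/4}$ or $|R_i-x'_i|\ge\Delta^{1/4}$. An index $i\notin S$ is exceptional if $|R_i|\ge\frac12\sqrt{u_*L}$. We call $(R,u)$ \emph{$\gamma$-tame} if the exceptional set has density at most $\Delta^\gamma$, if $\max_i|u_i/u_*-1|\le\Delta^\gamma$, and if $\nn{R-x'}\le1$.

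At a tame point, \eqref{E3} applies to every index that is not exceptional, so $\nn\chi$ is negligible. Since $c_i=s_iu_i+O(u_i\chi_i)$, condition (A4) and the Cauchy--Schwarz inequality give
\begin{equation}
\max_\mu|V_\mu-bu_*|\le\nu u_* .
\label{V}
\end{equation}

\begin{proposition}\label{prop:local}
Let $(S,x')$ be admissible.

(i) For some constant $\gamma>0$ there is a $\gamma$-tame stationary point. It satisfies $\nn{a-x'}\preceq\sqrt\Delta$ and $|\FB-\frac12(M-m)\log u_*|\le CN$.

(ii) For every fixed $\gamma>0$ and all small $\Delta$, there is at most one $\gamma$-tame stationary point, and it is stable.
\end{proposition}
\begin{IEEEproof}
(i) Given $(R,u)$, let $e=a-sR$ and $j=(u_*/u-1)\psi$. Consider the continuous map
\begin{equation}
(R,u)\mapsto\big(x'+n+W(e-sj)-j,\ U(c)\big).
\label{map}
\end{equation}
We have $R+j=a+u_*\psi/u$ and $a=s(R+j)+(e-sj)$. By \eqref{Wn}, applied to $R+j$, the fixed points of \eqref{map} solve \eqref{stat}.

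By (A2) and \eqref{tail}, the set $T_0=\{i:|n_i|\ge\frac14\sqrt{u_*L}\}$ has density at most $\Delta^{10\gamma}$ for some constant $0<\gamma\le1/50$. Write $D=R-x'-n$. Let $\cal K$ be the compact convex set of pairs $(R,u)$ such that
\[
\nn D\le\Delta^{4\gamma}\sqrt{u_*},\qquad \max_{|T|\le\Delta^{7\gamma}N}\nn{D_T}\le\Delta^{5\gamma}\sqrt{u_*},\qquad \max_i|u_i/u_*-1|\le\Delta^{6\gamma}.
\]
We show that \eqref{map} sends $\cal K$ into itself.

On $\cal K$ we have $\nn{R-x'}\preceq\sqrt\Delta$, so the exceptional indices in $S$ have density at most $C\Delta^{1/4}$. Let $X$ be the set of exceptional indices outside $S$. An index in $X\setminus T_0$ has $|D_i|\ge|R_i|/2\ge\frac14\sqrt{u_*L}$, so $X$ has density at most $\Delta^{10\gamma}+\Delta^{8\gamma}$. The total exceptional density is thus below $\Delta^{7\gamma}$, and every point of $\cal K$ is $\gamma$-tame.

For $i\in X$ we have $|e_i|\le|R_i|\le2|D_i|+|n_i|{\bf 1}_{i\in T_0}$. Therefore $\nn{e_X}\preceq\Delta^{5\gamma}\sqrt{u_*}$. On $S$ we have $e=-\psi$, and the indicator in \eqref{E1} vanishes unless $i$ is exceptional. Therefore $\nn{e_S}\preceq\Delta^{1/8}\sqrt{u_*}$. At the remaining indices, $|e_i|\le p_i|R_i|\preceq\Delta^{1/3}\sqrt{u_*}$. Finally, $\nn j\preceq\Delta^{6\gamma}\sqrt{u_*}$ by \eqref{E1}.

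The new value $D^+$ of $D$ thus satisfies $\nn{D^+-We_X}\preceq\Delta^{6\gamma}\sqrt{u_*}$. Applying (A1) to the full index set, and to $T\cup X$ with $|T|\le\Delta^{7\gamma}N$, gives
\[
\nn{D^+}\preceq\Delta^{5\gamma}\sqrt{u_*},\qquad \nn{D^+_T}\preceq(\Delta^{17\gamma/2}+\Delta^{6\gamma})\sqrt{u_*}.
\]
So the first two constraints are preserved. For the third, \eqref{U} and $u_*=\Delta+bu_*$ give
\[
|U_i(c)/u_*-1|\le b\Delta^{6\gamma}+\frac CN\sum_l\chi_l+o(1)\le(1-\kappa)\Delta^{6\gamma}+L^C\Delta^{7\gamma}\le\Delta^{6\gamma}.
\]
Brouwer's theorem now provides a stationary point in $\cal K$.

At this point, $\nn{a-s(x'+n)}\le\nu\sqrt\Delta$, which proves the bound on $a-x'$. Since $y-F[s(x'+n)]=P\xi'$, the first term of \eqref{bethe} is $O(N)$. The second is $\frac M2\log u_*+O(N)$ by \eqref{V}. The explicit form of $Q_i$ gives $D_{\rm KL}(Q_i\|P_0)=-\frac12p_i\log u_i+O(1+R_i^2)$. Summing over $i$ yields $-\frac m2\log u_*+O(N)$.

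(ii) Take an eigenvector of the Jacobian with $|\zeta|\ge1$, and let $\delta R,\delta u$ be the variations it induces in \eqref{amp}. By \eqref{dg},
\begin{gather*}
\delta u=U'(c)\,\delta c,\qquad \zeta\,\delta a=\partial_Rf_a\,\delta R+\partial_uf_a\,\delta u,\qquad \zeta\,\delta c=\partial_Rf_c\,\delta R+\partial_uf_c\,\delta u,\\
\delta R=\delta a-uF^T\frac{F\delta a}{\Delta+V-V/\zeta}+\frac\psi u\,\delta u .
\end{gather*}
The difference of two tame stationary points satisfies the same system with $\zeta=1$. In that case the derivatives are averaged over the joining segments, and in the last equation $u$ is taken at one endpoint and $\psi/u$ at the other. Let $X$ now be the whole exceptional set, or the union of the two such sets. Outside $X$, \eqref{E3} holds along the entire segment. It remains to show that the system has only the zero solution.

By \eqref{U}, \eqref{E2} and $\nn\chi\le\nu$,
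\[
\|\delta u\|_\infty\le(b+\nu)\|\delta u\|_\infty+\nu\sqrt\Delta\,\nn{\delta R}.
\]
Since $1-b\ge L^{-2}$, it follows that $\|\delta u\|_\infty\le\nu\sqrt\Delta\,\nn{\delta R}$. We also have $\nn{\partial_uf_a}+\nn{\psi/u}\preceq\Delta^{-1/2}$, and hence $\nn{\delta a}\preceq\nn{\delta R}$. Using \eqref{V}, the system reduces to
\[
\delta R=\delta a-tF^TF\delta a+j,\qquad \zeta\,\delta a=s\,\delta R+e_1+e_2 .
\]
Here $e_1$ is supported on $X$, $\nn{e_1}\preceq\nn{\delta R_X}$, and $\nn j+\nn{e_2}\le\nu\nn{\delta R}$. By \eqref{W},
\[
\delta R=W(\zeta)(e_1+e_2+sj)+j .
\]
Restricting this identity to $X$ and using (A1) gives $\nn{\delta R_X}\le\nu\nn{\delta R}$. The unrestricted identity then gives $\nn{\delta R}\le\nu\nn{\delta R}$. Thus $\delta R=0$, and $\delta u,\delta a,\delta c,\delta g$ vanish in turn.
\end{IEEEproof}

\section{The undersampled case}
\label{sec:under}

\subsection{False Signals}

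Let $\rho<\alpha<1$ and $m=\lfloor(1-L^{-2})M\rfloor$. We look for vectors $x'=x+h$ with $m$ nonzero entries and with $Fh$ far below the noise level. We draw $h$ from a \emph{centered} distribution, which is what makes the second moment method tight.

Fix $E>0$ and a large constant $\Lambda$. Let $K=\sqrt E/\Lambda$ and $I_K=\{i:|x_i|>K\}$. We condition on a typical $x$, so that $\nn x\le C$, $\sum_{i\notin I_K}x_i^2\ge N/C$, and $|I_K|/N\to P_0(|x|>K)\le\rho$. Draw $S$ uniformly among the
\[
{\cal N}_K=\binom{N-|I_K|}{m-|I_K|}
\]
sets of size $m$ that contain $I_K$. Each index outside $I_K$ is included with probability $\beta=(m-|I_K|)/(N-|I_K|)$, and $\beta\ge\beta_0=(\alpha-\rho)/2$. Put
\[
v_i=(s_i/\beta-1)\,x_i\,{\bf 1}_{i\notin I_K},\qquad h=v+\sqrt{EN}\,\omega,\qquad \hat h=h/\|h\| .
\]
Here $\omega$ is uniform on the unit sphere of an $(m-1)$-dimensional subspace of $\mathbb R^S$ orthogonal to $v$. Then $x'=x+h$ vanishes outside $S$. With $\theta_0=(\beta_0\Lambda)^{-2}$, we have
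\begin{equation}
\|v\|^2\le\theta_0EN,\qquad E\le\nn h^2\le(1+\theta_0)E .
\label{hnorm}
\end{equation}

In the \emph{planted model}, we first draw $h$ and then set
\[
F=\tilde F\,(I-(1-\Delta)\hat h\hat h^T),
\]
where $\tilde F$ has \textit{iid} ${\cal N}(0,1/M)$ entries. The noise $\xi$ is independent, and $\xi'=\xi-Fh$. Given $h$, the density of the planted matrix with respect to the original one is
\[
\ell(h)=\Delta^{-M}\exp\big[-\tfrac M2(\Delta^{-2}-1)\|F\hat h\|^2\big].
\]
Let $Z=\EE_h\,\ell(h)$ and $Z_S=\EE_h[\ell(h)\mid S]$. Hiding a vector by a negative spike is a device of \cite{BKW}. We use the second moment formula for spiked covariances \cite{PWBM}, strengthen its conclusion by concentration as in \cite{Frieze}, and transfer events from the planted model as in \cite{ACO}.

\begin{lemma}\label{lem:second}
Let $\Lambda\ge\Lambda_0(\alpha,\rho)$. In the original model, $\EE Z_S^2\le\ee^{(\theta_0+2/L)N}$ for every $S$, and $Z\ge\ee^{-o(N)}$ with high probability.
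\end{lemma}
\begin{IEEEproof}
Let $(S',h')$ be a second draw and $q=\langle\hat h,\hat h'\rangle$. A two-dimensional Gaussian integral for each row gives
\[
\EE_F\,\ell(h)\ell(h')=[1-(1-\Delta^2)^2q^2]^{-M/2}\le\max(1-q^2,\Delta^2)^{-M/2}=:\Psi .
\]
Condition on $S$ and $h'$, and let $\theta=\|v\|^2/\|h\|^2\le\theta_0$. Then
\[
q=q_0+\sqrt{1-\theta}\,\tau\,\Omega,\qquad q_0=\langle v,\hat h'\rangle/\|h\| .
\]
Here $\tau$ is the norm of the projection of $\hat h'$ onto the subspace carrying $\omega$. The variable $\Omega$ has density at most $\sqrt m\,(1-\Omega^2)^{(m-4)/2}$ on $[-1,1]$, so
\begin{equation}
\EE(1-\Omega^2)^{-(m-4)/2}\le2\sqrt m .
\label{Om}
\end{equation}
Since $v$ is orthogonal to that subspace, the Cauchy--Schwarz inequality gives $q^2\le\theta+(1-\theta)\Omega^2$. Hence $1-q^2\ge(1-\theta_0)(1-\Omega^2)$, and
\begin{equation}
\EE[\Psi\mid S,h']\le2\sqrt m\,\Delta^{-(M-m+4)}(1-\theta_0)^{-M/2}\le\ee^{(\theta_0+2/L)N}.
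\label{crude}
\end{equation}
This holds for all $S$ and $h'$, and proves the first claim.

Now let the two draws be independent. Except with probability $\ee^{-r_0N}$, the set $S'\setminus S$ has density bounded below, and so $\|\omega'_{S'\setminus S}\|$ is bounded below. These bounds and $r_0>0$ depend only on $\alpha$ and $\rho$. We have $\tau\le\|\hat h'_S\|$ and $\|\hat h'_\Sc\|\ge\sqrt{1-\theta_0}\,\|\omega'_{S'\setminus S}\|-\sqrt{\theta_0}$. For large $\Lambda$, it follows that $\tau\le\tau_0(\alpha,\rho)<1$ outside that event. By \eqref{crude}, the event $\tau>\tau_0$ contributes at most $1$ to $\EE\Psi$ once $\theta_0+2/L\le r_0$.

If $\tau\le\tau_0$, convexity gives $q^2\le q_0^2/(1-\tau_0)+\tau_0\Omega^2$. Since $q_0^2\le\theta_0$ is small,
\[
1-q^2\ge(1-\tau_0\Omega^2)\Big(1-\frac{q_0^2}{(1-\tau_0)^2}\Big)\ge(1-\Omega^2)^{\tau_0}\exp\Big[-\frac{2q_0^2}{(1-\tau_0)^2}\Big].
\]
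We have $\tau_0M\le m-4$, so \eqref{Om} yields
\[
\EE[\Psi\mid S,h']\le2\sqrt m\,\exp\frac{\langle v,\hat h'\rangle^2}{E(1-\tau_0)^2}.
\]
If the $s_i$, $i\notin I_K$, were independent Bernoulli variables of mean $\beta$, then $\langle v,\hat h'\rangle$ would be centered and sub-Gaussian with variance proxy $K^2/\beta^2\le\theta_0E$. The exponential would then have mean at most $2$ for large $\Lambda$. Conditioning on $|S|=m$, the most likely size, costs a factor of at most $N+1$. Thus $\EE Z^2\le N^2$. Since $\EE Z=1$, the Paley--Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge1/(4N^2)$.

Finally, let $A=M(\Delta^{-2}-1)/2$, and define $\Phi\ge0$ by
\[
\Phi^2=-\log\EE_h\,\ee^{-A\|F\hat h\|^2}=ML-\log Z .
\]
Under the tilted law of $h$, the mean of $A\|F\hat h\|^2$ is at most $\Phi^2$, because the difference is a Kullback--Leibler divergence. Differentiating gives $\|\nabla_F\Phi^2\|\le2\sqrt A\,\Phi$ in the Frobenius norm. Hence $\Phi$ is a $\Delta^{-1}$-Lipschitz function of the standard Gaussian matrix $\sqrt MF$. By concentration and the Paley--Zygmund bound, $\Phi\le\sqrt{ML+\log2}+C\Delta^{-1}\sqrt{\log N}$ with high probability. This proves the second claim.
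\end{IEEEproof}

\subsection{Admissibility}

\begin{lemma}\label{lem:adm}
In the planted model, $(S,x+h)$ is exponentially likely to be admissible. In the original model, for every $\alpha>\rho$, the pair $({\rm supp}\,x,x)$ is admissible with high probability.
\end{lemma}
\begin{IEEEproof}
We begin with the planted model. Each estimate below is exponentially likely.

\emph{The vector $h$.} We can couple $\omega$ with a standard Gaussian vector $g\in\mathbb R^S$ so that $\|\omega-g/\sqrt m\|\le\Delta$. Then $x'_i$ is within $\Delta^{1/4}$ of $x_i+v_i+\sqrt{EN/m}\,g_i$ for all but $C\Delta^{3/2}N$ indices of $S$. Given $S$, these Gaussian variables are independent with bounded densities, so Hoeffding's inequality gives (A3).

Hoeffding's inequality also gives $\|h_\Sc\|^2=\|x_\Sc\|^2\ge N/C$. A union bound gives $\|\omega_T\|\le C\phi_T$ for all $T$, and the entries of $v$ are bounded. Let $\Pi$ be the projection onto the span of $h_S$ and $h_\Sc$, viewed as vectors of $\mathbb R^N$. We conclude that
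\begin{equation}
\|\Pi z\|\le C\phi_T\|z\|\quad\text{for every $z$ supported on $T$}.
\label{deloc}
\end{equation}
We now fix such an $h$. The rows of $F_S$ are independent Gaussian vectors, and the eigenvalues of their covariance $(I-(1-\Delta^2)\hat h_S\hat h_S^T)/M$ all equal $1/M$, except for one that lies in $[1/(CM),1/M]$. This gives (A4).

\emph{The norm of $W(\zeta)$.} Note that $2(1+b)-(1+\sqrt b)^2\ge\kappa^2/4$. By the singular value bounds, every eigenvalue $f$ of $G$ therefore satisfies
\[
\kappa^2/C\le f\le2(1+b)-\kappa^2/C .
\]
The corresponding eigenvalue of $Y$ is
\[
\frac{\zeta-b}{\zeta^2-(1+b-f)\zeta+b}.
\]
The denominator is the characteristic polynomial of linear AMP (compare \cite{RSFS}). If its roots $\zeta_1,\zeta_2$ are not real, they have modulus $\sqrt b$. If they are real, their product is $b<1$ and
\[
(1-|\zeta_1|)(1-|\zeta_2|)=1+b-|1+b-f|\ge\kappa^2/C .
\]
In both cases $|\zeta_1|,|\zeta_2|\le1-\kappa^2/C$. After enlarging $C$, the matrix $W(\zeta)$ is thus analytic in $1/\zeta$ and bounded by $C\kappa^{-C}$ on the disc $|1/\zeta|\le1+\kappa^2/C$. By Cauchy's estimate, it suffices to prove (A1) on a $\Delta$-net of values of $1/\zeta$, whose size does not depend on $N$. We may therefore fix $\zeta$.

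\emph{The diagonal blocks have small trace.} First replace $F$ by $\tilde F$. The spectral distribution of $G$ converges to the Marchenko--Pastur law, with exponential concentration by the bounded differences inequality \cite{BS}. The limit $\sigma$ of $m^{-1}\tr(G+z)^{-1}$ solves $1/\sigma=z+1/(1+b\sigma)$. At $z=(\zeta-1)/t$, the branch that vanishes as $\zeta\to\infty$ is $\sigma=1/(\zeta-b)$. Hence
\[
\frac{\tr Y}m\to\frac1\zeta,\qquad \frac{\tr\Xi}M=t\Big[1-b+(\zeta-1)b\,\frac{\tr Y}m\Big]\to t\Big(1-\frac b\zeta\Big)=1 .
\]
This is the cancellation produced by the Onsager term. The matrix $\tilde F_\Sc$ is independent of $\Xi$, so Bernstein's inequality applies to $\tr\tilde F_\Sc^T\Xi\tilde F_\Sc$. Both diagonal blocks in \eqref{W} therefore have trace at most $\Delta N/2$ in modulus. Passing from $\tilde F$ to $F$ changes $W(\zeta)$ by a matrix of bounded rank and of norm at most $C\kappa^{-C}$. For $F$, the two traces are thus at most $\Delta N$ in modulus.

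\emph{The norm of $n$.} The linear map $\xi'\mapsto n$ has norm at most $C\kappa^{-C}$. Its squared Frobenius norm is
\[
(N+\tr W_{SS}-\tr W_{\Sc\Sc})/\kappa\le2N/\kappa .
\]
We have $\nn{Fh}\le C\Delta$, and $\xi$ is independent of $F$. Gaussian concentration gives $\nn n\le2\sqrt{u_*}$ and $\nn{\xi'}\le C\sqrt\Delta$.

\emph{Small sets.} Let $O$ be an independent Haar element of the product of the rotation groups of $\mathbb R^S\cap h_S^\perp$ and $\mathbb R^\Sc\cap h_\Sc^\perp$, acting as the identity on the range of $\Pi$. Replacing $F$ by $FO$ preserves its law and leaves $\xi'$ unchanged. It replaces $W(\zeta)$ by $O^TW(\zeta)O$ and $n$ by $O^Tn$. By the trace bounds,
\[
\|\EE_O\,O^TW(\zeta)O-\Pi W(\zeta)\Pi\|\le C\Delta,\qquad \EE_O\,O^Tn=\Pi n .
\]
Let $z,z'$ be real unit vectors supported on $T$. The functions $z^TO^TW(\zeta)Oz'$ and $z^TO^Tn$ are Lipschitz in $O$, with constants $2\|W(\zeta)\|$ and $\|n\|$. They deviate from their means by more than $C'\phi_T$ times these constants with probability at most $4\exp(-C'^2N\phi_T^2/C)$. For large $C'$, this allows a union bound over all $T$ and over $1/4$-nets of $z$ and $z'$, since there are at most $\exp(CN\phi_T^2)$ choices for each size of $T$. Together with \eqref{deloc}, this proves (A1) and (A2).

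For the true signal, (A3) follows from the law of large numbers. The rest of the argument applies with $F=\tilde F$, $h=0$ and $\Pi=0$.
\end{IEEEproof}

\subsection{Counting the Minima}

\begin{theorem}\label{thm:many}
Let $0<\rho<\alpha<1$, $E>0$ and $\epsilon>0$, and put
\[
H_0=(1-\rho)\,H\Big(\frac{\alpha-\rho}{1-\rho}\Big)>0 .
\]
There are $C$ and $\Delta_0>0$ such that, for every fixed $0<\Delta<\Delta_0$, the following holds with probability tending to one as $N\to\infty$. The free energy \eqref{bethe} has at least $\ee^{N(H_0-\epsilon)}$ strict local minima that are stable fixed points of AMP and satisfy
\[
\Big|\frac{\|a-x\|^2}N-E\Big|\le\epsilon E,\qquad \frac1N\sum_ic_i\le C\Delta\log^2\frac1\Delta,\qquad |\FB|\le CN .
\]
If $E\ge E_0(\alpha,\rho,\epsilon)$, then $H_0$ can be replaced by $H(\alpha)$.
\end{theorem}
\begin{IEEEproof}
Choose $\Lambda\ge\Lambda_0$ so that $\theta_0\le\epsilon/8$. This choice does not depend on $E$. Let $Z'$ be the contribution to $Z$ of those $h$ for which $(S,x+h)$ is admissible. Then $\EE(Z-Z')$ is the probability that admissibility fails in the planted model, which is exponentially small by Lemma~\ref{lem:adm}. By Markov's inequality and Lemma~\ref{lem:second}, with high probability,
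\[
Z'\ge\ee^{-o(N)},\qquad {\cal N}_K^{-1}\sum_SZ_S^2\le\ee^{\epsilon N/4}.
\]
Let $\cal G$ be the family of supports that carry an admissible $x+h$. By the Cauchy--Schwarz inequality,
\[
Z'^2\le\Big({\cal N}_K^{-1}\sum_{S\in\cal G}Z_S\Big)^2\le\frac{|{\cal G}|}{{\cal N}_K}\,\ee^{\epsilon N/4}.
\]
Hence $|{\cal G}|\ge{\cal N}_K\ee^{-\epsilon N/3}$.

By Propositions~\ref{prop:min} and~\ref{prop:local}, each $S\in\cal G$ gives a stable strict local minimum. The error bound follows from \eqref{hnorm}, and the variance bound from \eqref{U} and $u_*\le\Delta L^2$. The bound on $\FB$ holds because $\kappa|\log u_*|\le1$.

A point that is $\gamma$-tame for $S$ determines $S$ up to $\Delta^\gamma N$ indices, since $S$ agrees with $\{i:|R_i|\ge\Delta^{1/4}\}$ outside the exceptional set. Each minimum is therefore counted at most $\ee^{NH(\Delta^\gamma)}$ times, and there are at least ${\cal N}_K\ee^{-\epsilon N/2}$ distinct ones.

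Finally, ${\cal N}_K=\binom{N-|I_K|}{N-m}$ decreases with $|I_K|$, and $|I_K|\le(\rho+o(1))N$. For small $\Delta$, this gives ${\cal N}_K\ge\ee^{N(H_0-\epsilon/2)}$. As $E\to\infty$ we have $K\to\infty$, so the density of $I_K$ tends to $0$. For large $E$ we thus obtain ${\cal N}_K\ge\ee^{N(H(\alpha)-\epsilon/2)}$.
\end{IEEEproof}

Applied to the true signal, Proposition~\ref{prop:local} gives a stable minimum with
\[
\nn{a-x}\preceq\sqrt\Delta,\qquad \FB/N=-\tfrac12(\alpha-\rho)L+O(1).
\]
The minima of Theorem~\ref{thm:many} share its stability, its small residual and its small variances. They are distinguished from it by the value of the free energy.

\section{The oversampled case}
\label{sec:over}

\subsection{A Scalar Inequality}

When $\alpha>1$, the data force $a$ to be close to $x$. We must still exclude stationary points with nearly correct means and large variances. The function $f_a(\cdot,u)$ is an increasing bijection of $\mathbb R$, so we can write the variance as a function $c(a,u)$ of the mean.

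\begin{lemma}\label{lem:scalar}
If $X\sim P_0$, then $\EE\,c(X,u)\le u/(1+u)$ for all $u>0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{scalar}, $a=\sqrt w\,pr$ and $c=wD$, where $D=(pr)'$ and primes denote derivatives in $r$. We must show that $\EE D\le1$. At $a=0$ we have $D=1/(1+k)$.

As $|r|$ grows, $D-1=(1-p)(pr^2-1)$ changes sign once, from negative to positive, say at $|a|=a_0$. The standard normal density $\varphi$ decreases in $|a|$, so
\[
\int\varphi(a)(D-1)\,{\rm d}a\le\varphi(a_0)\sqrt w\int(D-1)D\,{\rm d}r .
\]
Since $D-1=-((1-p)r)'$, its integral over $r$ vanishes. An integration by parts then gives
\[
\int(D-1)D\,{\rm d}r=\int(1-p-rp')^2\,{\rm d}r=\int r^2p'^2\,{\rm d}r=\int r^4p^2(1-p)^2\,{\rm d}r .
\]
Put $\eta=\ee^{-r^2/2}$, so that $1-p=k\eta p$. Then
\[
\frac{1+k}{k^2}\,p^2(1-p)^2=\eta\,[\eta p^4+p^3(1-p)]\le\eta\Big(\eta+\frac{27}{256}\Big),
\]
and
\[
\varphi(0)\int r^4\eta\Big(\eta+\frac{27}{256}\Big){\rm d}r=\frac3{4\sqrt2}+\frac{81}{256}<1 .
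\]
Using $\varphi(a_0)\le\varphi(0)$ and $\rho\sqrt w=(1-\rho)/k$, we conclude that
\[
\EE D\le\frac{1-\rho}{1+k}+\rho+\frac{1-\rho}k\cdot\frac{k^2}{1+k}=1 .
\]
\end{IEEEproof}

\subsection{Uniqueness}

\begin{theorem}\label{thm:one}
Let $0<\rho<1<\alpha$. There are $C$ and $\Delta_0>0$ such that, for every fixed $0<\Delta<\Delta_0$, with probability tending to one as $N\to\infty$, the free energy \eqref{bethe} has exactly one stationary point. It is the global minimum, it is a stable fixed point of AMP, and it satisfies $\|a-x\|^2/N\le C\Delta\log(1/\Delta)$.
\end{theorem}
\begin{IEEEproof}
Let $S={\rm supp}\,x$ and $x'=x$. This pair is admissible by Lemma~\ref{lem:adm}, and $\kappa\to1-\rho/\alpha$ is now bounded below. By Proposition~\ref{prop:local}, existence, uniqueness and stability follow once we show that every stationary point is $\gamma$-tame for some constant $\gamma$.

Take any stationary point. By \eqref{U}, $u_i=\bar u+o(1)$ with $\Delta\le\bar u\le C$. Let $z=\psi/u$ and $\Theta=(F^TF)^{-1}$, whose eigenvalues lie in $[1/C,C]$. Equation \eqref{stat} reads
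\begin{equation}
a-x=\Theta F^T\xi-\Delta\Theta z .
\label{ls}
\end{equation}
By \eqref{E1}, $\nn z\le C\sqrt{L/\Delta}+C\nn a$. Hence $\nn{a-x}\le C\sqrt{\Delta L}$. Below, $o_\Delta(1)$ denotes a quantity that tends to zero, uniformly over stationary points, when $N\to\infty$ and then $\Delta\to0$.

\emph{Step 1: $\bar u=o_\Delta(1)$.} Suppose that $\bar u\ge u_0$ for a constant $u_0>0$. The function $c(a,u)$ is bounded and uniformly continuous on $\mathbb R\times[u_0/2,C]$, since it tends uniformly to $w$ as $|a|\to\infty$. The law of large numbers, uniform in $u$, and Lemma~\ref{lem:scalar} give
\[
\alpha(\bar u-\Delta)=\EE\,c(X,\bar u)+o_\Delta(1)\le\bar u+o_\Delta(1).
\]
Since $\alpha>1$, this is impossible for small $\Delta$.

\emph{Step 2: $\bar u\le C\Delta$.} Let $\lambda^2=\log(2+1/\bar u)$. An index $i\in S$ with $|a_i|\le C\lambda\sqrt{\bar u}$ has $|x_i|\le\bar u^{1/4}$ or $|a_i-x_i|\ge\bar u^{1/4}/2$. Such indices have density at most $C\bar u^{1/4}$. By \eqref{E1},
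\begin{equation}
\frac1N\sum_{i\in S}\frac{c_i}{u_i}\le\rho+o_\Delta(1),\qquad \sqrt\Delta\,\nn{z_S}\le C\lambda\bar u^{1/8}=o_\Delta(1).
\label{onS}
\end{equation}
Outside $S$, \eqref{ls} becomes
\[
a_\Sc=n'-\Delta\Theta_{\Sc\Sc}z_\Sc,\qquad n'=(\Theta F^T\xi)_\Sc-\Delta\Theta_{\Sc S}z_S .
\]
Given $F$ and $x$, the first term of $n'$ has law ${\cal N}(0,\Delta\Theta_{\Sc\Sc})$. The second is controlled by \eqref{onS}. By \eqref{scalar}, $a_i$ and $z_i$ have the same sign. Completing the square, we obtain
\[
0\le\langle a_\Sc,z_\Sc\rangle=\langle n',z_\Sc\rangle-\Delta z_\Sc^T\Theta_{\Sc\Sc}z_\Sc\le\frac{n'^T(\Theta_{\Sc\Sc})^{-1}n'}{4\Delta}=\Big(\frac{1-\rho}4+o_\Delta(1)\Big)N .
\]
The first inequality gives $\Delta\nn{z_\Sc}\le C\nn{n'}\le C\sqrt\Delta$, and hence $\nn{a_\Sc}\le C\sqrt\Delta$.

By \eqref{scalar}, $c_i/u_i\le p_i+a_iz_i$. If $r_i^2\le\lambda^2/2$, then $p_i\le C\bar u^{1/4}$. Otherwise $p_i\le C|a_i|/(\lambda\sqrt{\bar u})$. Thus $N^{-1}\sum_{i\notin S}p_i=o_\Delta(1)$, and altogether
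\[
\frac1N\sum_i\frac{c_i}{u_i}\le\rho+\frac{1-\rho}4+o_\Delta(1).
\]
The right side is bounded away from $1$. It follows that $\bar u-\Delta\le\bar u/\alpha$, that is, $\bar u\le\alpha\Delta/(\alpha-1)$.

\emph{Step 3: the point is tame.} We now have $\nn{R-x}\preceq\sqrt\Delta$ and $\nn{R_\Sc}\le C\sqrt\Delta$. The exceptional indices in $S$ therefore have density at most $C\Delta^{1/4}$. Those outside $S$ belong to
\[
T=\{i\notin S:|R_i|\ge\tfrac12\sqrt{\Delta L}\},
\]
which has density at most $C/L$. In particular, $\|W_{TT}\|\le1/2$ by (A1).

Let $\tilde R=a+u_*z$ and $e=a-s\tilde R$. By \eqref{stat} and \eqref{Wn}, $\tilde R=x+n+We$. We have $e_S=-u_*z_S$ and $e_\Sc=a_\Sc$, so \eqref{onS} and \eqref{E3} give $\nn{e-a_T}\preceq\Delta^{5/8}$. Since $a_i$ and $z_i$ have the same sign, $|a_i|\le|\tilde R_i|$ and $|R_i|\le C|\tilde R_i|$. Therefore
\[
\nn{\tilde R_T}\le C\sqrt\Delta\,\phi_T+\tfrac12\nn{\tilde R_T}+L^C\Delta^{5/8},\qquad \Delta L\,|T|/N\le C\nn{\tilde R_T}^2 .
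\]
By \eqref{tail}, $T$ has negligible density. Then $\nn\chi$ is negligible by \eqref{E3}, and so $|\bar u-\Delta-b\bar u|\le\nu\bar u$. Hence $|\bar u/u_*-1|$ is negligible, and the point is tame.

\emph{The minimum is attained.} Given any $(R,u)$, replace $u$ by $u'=U(c)$ and adjust $R$ so that $a$ is unchanged. The new $Q_i$ minimizes $D_{\rm KL}(Q\|P_0)+{\rm Var}(Q)/2u'_i$ among the laws $Q$ of mean $a_i$. The logarithmic term of \eqref{bethe} is concave in $c$, with gradient $1/2u'$ at the old point. So the replacement does not increase $\FB$. Since $c\in[0,C]^N$, we may thus restrict $u$ to a compact subset of $(0,\infty)^N$. There $\FB$ is coercive in $R$, because $D_{\rm KL}(Q_i\|P_0)\ge a_i^2/2$ for the $1$-sub-Gaussian law $P_0$. The minimum is therefore attained, at the unique stationary point.
\end{IEEEproof}

\section{Conclusion}

For the matched Gauss--Bernoulli model with a Gaussian matrix and small fixed noise, the Bethe free energy has one stationary point when $\alpha>1$, and exponentially many stable minima when $\rho<\alpha<1$. In this regime, the agreement between direct minimization and AMP seen in \cite{KMTZ} cannot be explained by an absence of traps. There is no conflict with state evolution, which concerns initializations that are independent of $F$. Nor do we claim that the usual initializations lead to the minima constructed here.

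Our thresholds $\Delta_0$ are not explicit, and the case $\alpha=1$ is not covered. We have proved only a lower bound on the number of minima. It would be interesting to know whether $H(\alpha)$ is the exact exponent as $\Delta\to0$, and whether an efficient algorithm can reach any stable spurious fixed point.

\end{document}
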